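# The minimax rate for a regression noise density with endpoint jumps when the regression function is rough

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider homoscedastic regression with a random design on $[0,1]^d$ whose density is bounded above and below. The noise density has the known support $[-1,1]$ and is positive at both endpoints. On its support it is Lipschitz and has Besov regularity $\alpha\ge1$. When the regression function has Hölder regularity $s\le d/(2\alpha)$, we determine the minimax integrated quadratic risk for the noise density up to constants. The rate is attained by a non-adaptive estimator which deconvolves differences of neighbouring residuals. We also show that Plancade's risk bound for the residual-based estimator fails for uniform noise.

**Résumé**

**Vitesse minimax pour une densité d'erreur discontinue aux bords.** La densité du bruit, de support connu $[-1,1]$, est strictement positive aux deux bords, lipschitzienne et de régularité $\alpha\ge1$ sur son support. Pour un plan d'expérience de densité minorée et majorée sur $[0,1]^d$ et une fonction de régression höldérienne d'indice $s\le d/(2\alpha)$, nous déterminons son risque minimax à une constante près.

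## Version française abrégée

On observe $n$ couples indépendants vérifiant

$$Y_i=b(X_i)+\epsilon_i,\qquad X_i\in[0,1]^d,\tag{1}$$

et l'on cherche la densité $f$ des $\epsilon_i$. Sous les hypothèses de la section 3, avec $\alpha\ge1$ et $0<s\le d/(2\alpha)$, le risque minimax est d'ordre $n^{-2\alpha\tau}$, où

$$\tau=\frac{s(3s+2d)}{(s+d)\big((2\alpha+3)s+d\big)}\quad(s\le1),\qquad\quad \tau=\frac{(d+3)s+d}{(s+d)(2\alpha+3+d)}\quad(s\ge1).\tag{2}$$

Pour la majoration, les observations proches du bord du support servent de repères à leurs voisines. La minoration repose sur la décroissance de la fonction caractéristique a posteriori de $b(x)$.

## 1. Introduction

In model (1), the errors $\epsilon_i$ are i.i.d., centered and independent of the i.i.d. design points $X_i$. We want to estimate their density $f$ when $b$ is unknown.

For $d=1$, Efromovich [5] showed that residuals do as well as the true errors if $b$ is differentiable and $f$ is twice differentiable. In the case of a bounded support, he assumes that $f$ vanishes at the endpoints. Plancade [9] applies model selection to the residuals and states that the resulting estimator $f^*$ satisfies

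$$\mathbb E\|f^*-f\|^2\le C\inf_{m\in\mathcal M_n}\Big[\inf_{u\in m}\|b-u\|^2+\frac{D_m}n\Big]+C\inf_{m\in\Sigma_n}\Big[\inf_{u\in m}\|f-u\|^2+\frac{D_m}n\Big],\tag{3}$$

where $D_m$ is the dimension of the model $m$. A pointwise version is given in [10]. If $b$ and $f$ have regularities $s$ and $\alpha$, the right side is of order $n^{-2s/(2s+1)}+n^{-2\alpha/(2\alpha+1)}$.

The hypothesis of [9] is that $f$ has the known support $[-1,1]$ and is Lipschitz there. This allows jumps at $\pm1$, but the proof uses the Lipschitz bound across these points. Proposition 5.2 shows that (3) fails for uniform noise. This raises the question of the best possible rate for densities with such jumps.

The jumps make $b$ easier to estimate: the usual accuracy becomes $r\asymp n^{-s/(s+d)}$, see [6,8]. Drees, Neumeyer and Selk [4] use this to estimate the error distribution function at rate $n^{-1/2}$ when $d=1$ and $s>1$. We know of no published result giving the minimax rate for $f$ when $b$ is too rough for the direct-observation rate to be attained.

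We prove that, under the assumptions of Section 3 and for $s\le d/(2\alpha)$, this rate is exactly $n^{-2\alpha\tau}$, with $\tau$ as in (2). For $s<d/(2\alpha)$ it is polynomially slower than $n^{-2\alpha/(2\alpha+1)}$ and polynomially faster than $r^{2\alpha}$. Thus $f$ can be resolved on a scale much finer than the error in the residuals.

The exponent can be understood as follows. Put $\kappa=d/\min(s,1)$ and consider a frequency $t\ge1/r$. A fraction $(rt)^{-\kappa}$ of the observations have a neighbour whose noise is within $r$ of an endpoint, and whose regression error agrees with theirs to within $1/t$. Subtracting the two residuals cancels the regression error but introduces the neighbour's noise. The density of that noise has a jump, so deconvolving it multiplies the variance by only $(rt)^2$. The effective sample size at frequency $t$ is therefore $n(rt)^{-2-\kappa}$. Our lower bound shows that no other use of the data improves the resulting rate.

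Several ingredients have precedents. Close pairs are used for variance estimation in [11], and the recent papers [1,3] treat that problem for $s>1$, the second by a two-scale construction. Deconvolution from repeated measurements is studied in [7]. Our preliminary estimator follows the idea of the one in [8], and reading an unknown blur from a sharp edge is a familiar device in imaging. The lower bound starts from Ingster's second moment formula for mixtures. The new tools are Theorems 4.2 and 4.3.

## 2. Notations and estimators

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$ and $\delta_x$ for the unit mass at $x$. The positive constants $c,C$ depend only on $d$ and the parameters of Section 3, and may change between occurrences. Numbered constants are fixed. Throughout, $n$ is large and $0<s\le d/(2\alpha)$. Formula (2) reads

$$\tau=\frac{1+(2+\kappa)s/(s+d)}{2\alpha+3+\kappa}.$$

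So $\tau$ is a weighted mean of $s/(s+d)$ and $1/(2\alpha+1)$, and the first of these does not exceed the second. Set

$$H=\big\lceil(3^den)^{1/(s+d)}\big\rceil^{-1},\qquad r=H^s,\qquad t=\lceil n^\tau\rceil .$$

Then

$$c\le nrH^d\le3^{-d}e^{-1},\qquad rt\ge c,\qquad \frac tn\,(rt)^{2+\kappa}\asymp t^{-2\alpha}.\tag{4}$$

Partition $[0,1]^d$ into *coarse* cubes of side $H$. Partition each of these into *fine* cubes of side $h=H/\lceil(rt)^{\kappa/d}\rceil$, and write $x\sim x'$ if $x$ and $x'$ lie in the same fine cube. Let

$$\Delta=C_3/t,\qquad w=\Delta+r\ln n .$$

It is convenient to work with $\eta_i=\epsilon_i+1$, whose density $g=f(\cdot-1)$ is supported in $[0,2]$. We use three disjoint subsamples $I_0,I_1,I_2$ of size $n_0=\lfloor n/3\rfloor$. The constants $C_1,\dots,C_4$ are chosen in the proofs.

*Preliminary estimator.* For a coarse cube $Q$, let $\mathcal P_Q$ be the set of polynomials $p$ of degree less than $s$ such that

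$$|Y_i-p(X_i)|\le1+C_1r\qquad\text{for all }i\in I_0\text{ with }X_i\in Q .$$

We accept $Q$ if $\mathcal P_Q$ is nonempty and has diameter at most $C_2r$ in $L^\infty(Q)$. On an accepted cube, $\hat b$ is the element of $\mathcal P_Q$ of least $L^2(Q)$ norm. Elsewhere $\hat b=0$. Let $S$ be the union of the accepted cubes.

*Pair statistic.* Put $\hat\eta_i=Y_i+1-\hat b(X_i)$ and $q_j=1_S(X_j)e^{-\hat\eta_j/r}$. Fix a smooth probability density $K$ supported in $[-1/2,1/2]$, and let $K_\Delta=K(\cdot/\Delta)/\Delta$ and $L=K_\Delta/r-K_\Delta'$. Define

$$U(y)=\frac1{n_0^2h^d}\sum_{i\in I_1}\sum_{j\in I_2}1_{\{X_i\sim X_j\}}\,q_j\,L(y-\hat\eta_i+\hat\eta_j).$$

*Final estimator.* Let $\mathcal G$ be the set of signed measures $\Gamma=\Gamma_0+\Gamma_1$ such that:

- $\Gamma_0$ is nonnegative, is supported in $[-\Delta,\Delta]$, and has mass in $[1/C_4,C_4]$;
- $\Gamma_1$ is supported in $[-w,\Delta]$ and has total variation at most $C_4w$.

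With $\mathcal F$ as in Section 3, choose $(\hat f,\hat\Gamma)\in\mathcal F\times\mathcal G$ minimizing $\|U-\hat f(\cdot-1)*\hat\Gamma\|$ to within $1/n$. Since $L^2$ is separable, the choice can be made measurably from a countable subset. Our estimator is $\hat f$.

## 3. Assumptions

Fix $\alpha\ge1$, $R>0$, $0<c_0\le1/2$ and $0<m_0\le1\le m_1$.

- $H_{\rm design}$: the density of $X_1$ on $[0,1]^d$ lies between $m_0$ and $m_1$.
- $H_{\rm reg}$: the derivatives of $b$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $R$. Those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $R$.
- $H_{\rm noise}$: $f$ belongs to the set $\mathcal F$ of centered densities supported in $[-1,1]$ such that $f(\pm1)\ge c_0$, and whose restriction to $[-1,1]$ has Lipschitz constant and $B^\alpha_{2,\infty}$ seminorm at most $R$.

The seminorm is $\sup_{u>0}u^{-\alpha}\omega_{\lfloor\alpha\rfloor+1}(f,u)_2$, with the usual modulus of smoothness on $[-1,1]$. We use the following classical consequence [2]. On a regular partition of $[-1,1]$ with mesh $u$, every $f\in\mathcal F$ is within $Cu^\alpha$, in $L^2$, of a piecewise polynomial of degree at most $\lfloor\alpha\rfloor$.

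## 4. Tools

**Lemma 4.1.** *Under the assumptions of Section 3, $C_1,C_2,C_3$ can be chosen so that $\mathbb P(\operatorname{vol}S<1/2)\le\exp(-cn^{1/3})$ and, almost surely, the function $\beta=b-\hat b$ satisfies*

$$|\beta(x)|\le Cr,\qquad|\beta(x)-\beta(x')|\le\Delta/2\qquad(x\in S,\ x'\sim x).\tag{5}$$

**Proof.** Let $p_0$ be the Taylor polynomial of $b$ of degree $\lceil s\rceil-1$ at the centre of $Q$. Choose $C_1$ so that $|b-p_0|\le C_1r$ on $Q$. Then $p_0\in\mathcal P_Q$, so $|\hat b-p_0|\le C_2r$ on an accepted cube. This gives the first bound in (5).

If $s\le1$, then $\hat b$ is constant on $Q$. If $s>1$, Taylor's formula and equivalence of norms on polynomials give $|\nabla\beta|\le Cr/H$ on an accepted cube. In both cases, $\beta$ oscillates by at most $Cr(h/H)^{\min(s,1)}\le C/t$ on a fine cube. This determines $C_3$ once $C_2$ is chosen.

Cut $Q$ into $M^d$ equal cubes. Take the constant $M$ so large that any polynomial $p$ of degree less than $s$ oscillates by at most $\|p\|_{L^\infty(Q)}/2$ on each of them. Suppose that each contains an observation from $I_0$ with $\epsilon_i\ge1-Tr$ and another with $\epsilon_i\le-1+Tr$. For $p\in\mathcal P_Q$, we have $p-p_0\ge-(T+2C_1)r$ at the first point and $p-p_0\le(T+2C_1)r$ at the second. Hence $\|p-p_0\|_{L^\infty(Q)}\le2(T+2C_1)r$, and $Q$ is accepted if $C_2=4(T+2C_1)$.

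By (4) and $H_{\rm noise}$, the supposition fails with probability at most $2M^d\exp(-cTM^{-d})$. This is at most $1/4$ for a large constant $T$, so $\mathbb E\operatorname{vol}S\ge3/4$. Changing one observation changes $\operatorname{vol}S$ by at most $2H^d\le2n^{-2/3}$, since $s\le d/2$. The bounded differences inequality completes the proof. □

The next result shows that the jump of $g$ allows it to be recovered from an unknown blur, with an error $\Delta^\alpha$ however large $\alpha$ is.

**Theorem 4.2.** *Let $f,\tilde f\in\mathcal F$, $g=f(\cdot-1)$, $\tilde g=\tilde f(\cdot-1)$ and $\Gamma,\tilde\Gamma\in\mathcal G$. For $n$ large, uniformly in these choices,*

$$\|g-\tilde g\|\le C\big(\|g*\Gamma-\tilde g*\tilde\Gamma\|+\Delta^\alpha\big).$$

**Proof.** Put $z=g-\tilde g$, $D=\Gamma-\tilde\Gamma$, $\mu=D(\mathbb R)$ and $A=\|g*\Gamma-\tilde g*\tilde\Gamma\|$. The function

$$g*\Gamma-\tilde g*\tilde\Gamma=g*D+z*\tilde\Gamma$$

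has integral $\mu$ and is supported in $[-1,3]$. Hence $|\mu|\le2A$.

Let $F(y)=D((-\infty,y])-\mu1_{\{y\ge0\}}$. This function is bounded and supported in $[-w,\Delta]$, and $D=\mu\delta_0+F'$. With $g'$ denoting the derivative of $g$ on $(0,2)$,

$$g*D=\mu g+g(0)F-g(2)F(\cdot-2)+g'*F .$$

We have $\|g'*F\|\le\|g'\|\,\|F\|_{L^1}\le C\sqrt w\|F\|$ and $\|z*\tilde\Gamma_1\|\le Cw\|z\|$. Therefore

$$\varrho:=z*\tilde\Gamma_0+g(0)F-g(2)F(\cdot-2)\quad\text{satisfies}\quad\|\varrho\|\le C\big(A+w\|z\|+\sqrt w\|F\|\big).\tag{6}$$

We use (6) on three intervals. On $[-w,\Delta]$ it gives $c_0\|F\|\le C\|z\|+\|\varrho\|$. Since $w\to0$, it follows that

$$\|F\|\le C(A+\|z\|),\qquad\|\varrho\|\le C(A+\sqrt w\|z\|).$$

On $(-\infty,-\Delta)$ we have $\varrho=g(0)F$, so $\|F\|_{L^2(-\infty,-\Delta)}\le C\|\varrho\|$. On $(\Delta,2-\Delta)$, the term $F$ vanishes and $F(\cdot-2)$ involves only the values just bounded. Thus

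$$\|z*\tilde\Gamma_0\|_{L^2(\Delta,2-\Delta)}\le C(A+\sqrt w\|z\|).\tag{7}$$

Partition $[0,2]$ into equal intervals $I$ of length between $4\Delta$ and $8\Delta$. Let $I^\circ$ be $I$ with a length $\Delta$ removed at each end. After rescaling by $\Delta$, convolution with $\tilde\Gamma_0$ acts on polynomials of degree at most $\lfloor\alpha\rfloor$ by a triangular matrix. Its entries are bounded and its diagonal entries are at least $1/C_4$. Every such polynomial $p$ therefore satisfies $\|p\|_{L^2(I)}\le C\|p*\tilde\Gamma_0\|_{L^2(I^\circ)}$. On $I^\circ$, the convolution uses only values taken on $I$, so

$$\|z\|_{L^2(I)}\le C\|z*\tilde\Gamma_0\|_{L^2(I^\circ)}+C\inf_p\|z-p\|_{L^2(I)} .$$

Summing the squares and using (7), we get $\|z\|\le C(A+\sqrt w\|z\|+\Delta^\alpha)$. The middle term is absorbed for large $n$. □

We now construct the prior for the lower bound. Suppose that $s<d/(2\alpha)$. Put $\sigma=s$ if $s<1$, and fix $\sigma\in(s,d/2)$ if $s\ge1$. In both cases $2\sigma<d$.

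Let $\chi$ be smooth on $\mathbb R^d$, equal to $1$ for $|x|\le1/4$ and to $0$ for $|x|\ge1/2$. For $l\ge0$, let $h_l=2^{-l}H$. For $z\in\frac{h_l}{2\sqrt d}\mathbb Z^d$, define the *atoms*

$$\varphi_{l,z,0}(x)=c_1r\,2^{-l\sigma}\chi\Big(\frac{x-z}{h_l}\Big),\qquad\varphi_{l,z,i}(x)=\varphi_{l,z,0}(x)\,\frac{(x-z)_i}{h_l}\quad(1\le i\le d).$$

The prior is the law of $b=\sum_\nu\xi_\nu\varphi_\nu$. Here the $\xi_\nu$ are i.i.d. with density $G(u)\propto\exp(-1/(1-u^2))$ on $(-1,1)$. Note that $\int(G^{(j)})^2/G<\infty$ for every $j$.

At each level the supports have bounded overlap. The derivatives of order $j\le\lceil s\rceil$ of the level $l$ sum are thus bounded by $Cc_12^{-l(\sigma-s)}h_l^{s-j}$. If $s\ge1$, the Hölder norms of the levels are summable. If $s<1$, we use

$$\sum_lh_l^s\min(1,|x-x'|/h_l)\le C|x-x'|^s .$$

So, for a small constant $c_1$, every realization satisfies $H_{\rm reg}$ and $|b|\le r$.

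Take the design and the noise uniform. Call $(X_i,Y_i)$ an *edge observation* if $|Y_i|>1-r$, and call $X_i$ its *location*. Let $\mathcal E$ be the $\sigma$-field generated by the indices and values of the edge observations.

Given $b$ and $X_i$, the probability of an edge observation is exactly $r$. Hence the edge indices and locations are independent of $b$. The law of $b$ given $\mathcal E$ is the prior conditioned on one inequality for each edge observation:

$$b(X_i)\ge Y_i-1\ \text{ if }Y_i>0,\qquad b(X_i)\le Y_i+1\ \text{ if }Y_i<0.\tag{8}$$

**Theorem 4.3.** *In this setting, let $x$ belong to a coarse cube $Q$, and let $\omega\ne0$ and $\omega'\in\mathbb R$. Then*

$$\mathbb E\,\big|\mathbb E[e^{i\omega b(x)}\mid\mathcal E]\big|^2\le C|r\omega|^{-2-\kappa},\tag{9}$$

$$H^{-d}\int_Q\mathbb E\,\big|\mathbb E[e^{i\omega b(x)+i\omega'b(x')}\mid\mathcal E]\big|^2\,dx'\le C|r\omega|^{-\kappa}.\tag{10}$$

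*Moreover, the coarse cubes can be divided into at most $C(\ln n)^d$ classes with the following property. On an event of $\mathcal E$ of probability at least $1-n^{-2}$, the restrictions of $b$ to the cubes of any one class are independent given $\mathcal E$.*

**Proof.** *Step 1: integration by parts.* Fix the edge indices and locations, and write $\mathbb E'$ for the corresponding conditional expectation. Under $\mathbb E'$, the $\xi_\nu$ have their prior law.

A *direction* is a finite combination $u=\sum u_\nu\varphi_\nu$ with $\sum|u_\nu|\le C$. We write $\partial_u=\sum u_\nu\,\partial/\partial\xi_\nu$. Let $u$ be a direction vanishing at every edge location, and let $\bar u$ be a direction vanishing at all of them except at most one.

Condition on $\mathcal E$ and on all coefficients which appear in neither $u$ nor $\bar u$. By (8), the remaining coefficients have density proportional to $W1_P$, where $W=\prod G(\xi_\nu)$ and $P$ is a polyhedron. This polyhedron is invariant under translation along $u$. Its intersection with a line parallel to $\bar u$ is empty, a half-line or the whole line.

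We can therefore integrate by parts $N$ times along $u$ with no boundary term, where $N=\lceil\kappa\rceil+2$. Along $\bar u$ we use

$$\Big|\int_Ie^{i\lambda y}F(y)\,dy\Big|\le\frac2{|\lambda|}\int_I|F'(y)|\,dy,$$

valid for $F\in C^1_c(\mathbb R)$ when $I$ is a half-line or the line. Indeed, the value of $|F|$ at the end of a half-line $I$ is at most $\int_I|F'|$. We obtain

$$\frac{\big|\int_Pe^{i\omega b(x)}W\big|}{\int_PW}\le\frac2{|\omega u(x)|^N|\omega\bar u(x)|}\cdot\frac{\int_P|\partial_{\bar u}\partial_u^NW|}{\int_PW}.$$

The last ratio is a conditional expectation of $|\partial_{\bar u}\partial_u^NW|/W$. Under the prior this variable has a bounded second moment, by the choice of $G$ and the bound on the coefficients of a direction. The same argument applies with $0$ in place of $N$. Jensen's inequality now gives

$$\mathbb E'\big|\mathbb E[e^{i\omega b(x)}\mid\mathcal E]\big|^2\le C(1+|\omega u(x)|)^{-2N}|\omega\bar u(x)|^{-2}.\tag{11}$$

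If also $u(x')=0$, then $b(x')$ is constant along $u$. Integrating by parts along $u$ alone gives

$$\mathbb E'\big|\mathbb E[e^{i\omega b(x)+i\omega'b(x')}\mid\mathcal E]\big|^2\le C(1+|\omega u(x)|)^{-2N}.\tag{12}$$

*Step 2: choice of the directions.* Use coordinates with origin $x$ and unit length $H$. Add to the edge locations a uniform point $x'$ of $Q$ and $d+1$ uniform points of the unit ball, all independent. Let $x_1,\dots,x_{d+1}$ be the points of this enlarged set nearest to the origin, with norms $\rho_1\le\dots\le\rho_{d+1}\le1$.

The candidate points are independent and, by (4), their intensities have a bounded sum. Summing over ordered choices of distinct candidates shows that $(x_1,\dots,x_{d+1})$ has a joint density bounded by $C$.

Let $0<\rho\le1$, and let $\ell$ be an affine function with $|\ell(0)|\le\rho$ and $|\nabla\ell|\le1$. Choose $l$ with $\rho/2<2^{-l}\le\rho$, and a grid point $z$ of level $l$ within $2^{-l}/4$ of the origin. Then $u_{\rho,\ell}=\varphi_{l,z,0}\,\ell/\rho$ is a direction. It vanishes on $\{\ell=0\}$ and at all points of norm at least $\rho$, and

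$$|u_{\rho,\ell}(x)|\ge cr\rho^{\sigma-1}|\ell(0)|.\tag{13}$$

Put $\lambda=r|\omega|$.

Suppose first that $s<1$. Take $u$ with $\rho=\rho_1$ and $\ell\equiv\rho_1$, and $\bar u$ with $\rho=\rho_2$ and $\ell\equiv\rho_2$. Then $|u(x)|\ge cr|x_1|^s$ and $|\bar u(x)|\ge cr|x_2|^s$. We have

$$\int_{\mathbb R^d}(1+\lambda|x_1|^s)^{-2N}dx_1\le C\lambda^{-d/s},\qquad\int_{|x_2|\le1}|x_2|^{-2s}dx_2<\infty .$$

Averaging (11) and (12) over the points proves (9) and (10).

Suppose now that $s\ge1$, so that $\sigma>1$ and $d\ge3$. For $2\le j\le d+1$, put $y_j=x_j-x_1$, and note that $|y_j|\le2\rho_j$. Almost surely these vectors are linearly independent. Let $e_1,\dots,e_d$ be their Gram–Schmidt orthonormalization.

The affine function $\ell_j(y)=\langle e_j,y-x_1\rangle$ vanishes at $x_1,\dots,x_j$. Hence $u_{\rho_{j+1},\ell_j}$ vanishes on the whole enlarged set. Take for $u$ the one of these $d$ directions that is largest in absolute value at $x$. By (13),

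$$|u(x)|\ge cr\max_{1\le j\le d}|y_{j+1}|^{\sigma-1}|\langle e_j,x_1\rangle| .$$

For $\bar u$, take $\rho=\rho_3$ and $\ell(y)=\langle x_2/\rho_2,\,y-x_2\rangle$. It vanishes on the enlarged set except possibly at $x_1$, and

$$|\bar u(x)|^2\ge cr^2\rho_3^{2\sigma-2}\rho_2^2\ge cr^2|y_2|^{\sigma+1}|y_3|^{\sigma-1}.$$

The change of variables to $(x_1,y_2,\dots,y_{d+1})$ has Jacobian one. For fixed $y_2,\dots,y_{d+1}$, integration in the basis $(e_j)$ gives

$$\int(1+|\omega u(x)|)^{-2N}dx_1\le C\lambda^{-d}\prod_{j=2}^{d+1}|y_j|^{1-\sigma}.$$

The product is integrable on $\{|y_j|\le2\text{ for all }j\}$, which proves (10). After multiplication by the bound on $|\omega\bar u(x)|^{-2}$, the right side becomes

$$C\lambda^{-2-d}\,|y_2|^{-2\sigma}|y_3|^{2-2\sigma}\prod_{j=4}^{d+1}|y_j|^{1-\sigma}.$$

This is also integrable, since $2\sigma<d$. So (9) holds.

*Step 3: independence.* Link two atoms if their supports contain a common edge location. Each constraint in (8) involves a single connected component. The coefficient families of the different components are therefore independent given $\mathcal E$.

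Let $k=\lceil3\ln n\rceil$, and classify the coarse cubes by their index in $\mathbb Z^d$ modulo $k+3$. Every support has diameter at most $H$. So if a component meets two cubes of one class, there is a path of $k$ distinct cubes, each touching the next and each containing an edge location.

There are at most $H^{-d}3^{dk}$ paths of $k$ cubes. A given path is occupied with probability at most $(nrH^d)^k$. By (4), the total probability is at most $ne^{-k}\le n^{-2}$. □

## 5. Main results

Let $\mathcal R_n=\inf_{\tilde f}\sup\mathbb E\|\tilde f-f\|^2$. The infimum is over all estimators in model (1), and the supremum is over all laws satisfying $H_{\rm design}$, $H_{\rm reg}$ and $H_{\rm noise}$.

**Theorem 5.1.** *Let $d\ge1$, $\alpha\ge1$ and $0<s\le d/(2\alpha)$, and let $\tau$ be given by (2). For all large $n$,*

$$c\,n^{-2\alpha\tau}\le\mathcal R_n\le C\,n^{-2\alpha\tau}.$$

*The upper bound is attained by the estimator $\hat f$ of Section 2, which uses the parameters of Section 3. The lower bound holds even if the design is known to be uniform and $f(y)$ is known to equal $1/2$ for $1/2\le|y|\le1$.*

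**Remark.** For $d=\alpha=1$ and $s=1/4$, the minimax rate is $n^{-22/45}$. The right side of (3) gives $n^{-1/3}$, the resolution $r$ corresponds to $n^{-2/5}$, and direct observation gives $n^{-2/3}$. For $d=1$ and $s\to0$, the exponent $2\alpha\tau$ is equivalent to $4\alpha s$, against $2s$ in (3). When $d>2\alpha$, the exponent has an elbow at $s=1$.

At $s=d/(2\alpha)$ we have $\tau=1/(2\alpha+1)$. By inclusion of Hölder classes, the direct-observation rate persists for larger $s$. The Besov balls used for $b$ in [9] contain Hölder balls, so our lower bound applies to them. The upper bound is proved for Hölder balls only.

**Proof of Theorem 5.1.** *Upper bound.* Condition on the subsample $I_0$, and suppose that $\operatorname{vol}S\ge1/2$. By Lemma 4.1 and the boundedness of $\mathcal F$, the opposite event contributes $o(1/n)$ to the risk.

Since $\hat\eta_j=\eta_j+\beta(X_j)$, the weight factorizes:

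$$q_j=1_S(X_j)\,e^{-\beta(X_j)/r}\,e^{-\eta_j/r}.$$

Moreover $e^{-\eta/r}L(y+\eta)=-\frac{d}{d\eta}\big[e^{-\eta/r}K_\Delta(y+\eta)\big]$. Integration by parts gives

$$\int_0^2g(\eta)e^{-\eta/r}L(y+\eta)\,d\eta=(K_\Delta*\gamma)(y),\tag{14}$$

where

$$\gamma=g(0)\delta_0+g'(-u)e^{u/r}1_{(-2,0)}(u)\,du-g(2)e^{-2/r}\delta_{-2}.$$

It follows that $\mathbb EU=g*K_\Delta*\gamma*\Lambda$. Here, for independent design points $X$ and $X'$,

$$\Lambda(B)=h^{-d}\,\mathbb E\Big[1_{\{X\sim X'\}}1_S(X')\,e^{-\beta(X')/r}\,1_B\big(\beta(X)-\beta(X')\big)\Big].$$

By (5) and $H_{\rm design}$, the measure $\Lambda$ is nonnegative, is supported in $[-\Delta/2,\Delta/2]$, and has mass between $c$ and $C$. Set

$$\Gamma_0=g(0)K_\Delta*\Lambda,\qquad\Gamma_1=K_\Delta*\Lambda*\big(\gamma|_{[-r\ln n,0)}\big).$$

Then $\Gamma=\Gamma_0+\Gamma_1$ belongs to $\mathcal G$ for a suitable $C_4$. The omitted part of $\gamma$ has total variation at most $C/n$, so $\|\mathbb EU-g*\Gamma\|\le C/n$.

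Write $U=n_0^{-2}\sum_{i,j}\Phi_{ij}$. Hoeffding's decomposition gives

$$\mathbb E\|U-\mathbb EU\|^2\le\frac{\mathbb E\big\|\mathbb E[\Phi_{ij}\mid X_i,Y_i]\big\|^2+\mathbb E\big\|\mathbb E[\Phi_{ij}\mid X_j,Y_j]\big\|^2}{n_0}+\frac{\mathbb E\|\Phi_{ij}\|^2}{n_0^2}.$$

We bound the three expectations using $\mathbb E[q_j^2\mid X_j]\le Cr$ and $1/r\le Ct$.

- By (14), the first is at most $C\|K_\Delta*\gamma\|^2\le Ct$.
- Since $g$ has bounded variation, $\|L*g\|\le C(1/r+\sqrt t)$. The second is thus at most $Cr(r^{-2}+t)\le Ct$.
- The third is at most $Ch^{-d}r\|L\|^2\le Ch^{-d}rt^3$, and $h^{-d}\le Cnr(rt)^\kappa$.

By (4),

$$\mathbb E\|U-g*\Gamma\|^2\le C\,\frac tn\big(1+(rt)^{2+\kappa}\big)\le Ct^{-2\alpha}.$$

The definition of $\hat f$ gives $\|\hat f(\cdot-1)*\hat\Gamma-g*\Gamma\|\le2\|U-g*\Gamma\|+1/n$. Theorem 4.2 then yields $\mathbb E\|\hat f-f\|^2\le Ct^{-2\alpha}$.

*Lower bound.* Take the design uniform. Let $\psi=\Psi^{(N)}$, where $\Psi\in C_c^\infty(0,1)$ is nonzero and $N=\lceil\kappa\rceil+2$. Let $a=c_2t^{-\alpha}$ with $c_2\le1$. The constants $c,C$ below do not depend on $c_2$. For $\theta\in\{-1,1\}^t$, put

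$$v_\theta(y)=a\sum_{k=0}^{t-1}\theta_k\,\psi\big(t(y+\tfrac12)-k\big),\qquad f_\theta=\tfrac12(1+v_\theta)1_{[-1,1]}.$$

The function $v_\theta$ is supported in $[-1/2,1/2]$, is orthogonal to affine functions, and satisfies $\|v_\theta^{(j)}\|_\infty\le Cat^j$ for $j\le\lfloor\alpha\rfloor+1$. Hence $f_\theta\in\mathcal F$ for small $c_2$. By the Varshamov–Gilbert lemma [12], at least $2^{t/8}$ of these densities have mutual distances at least $ca$.

Let $P_\theta$ be the law of the sample when the noise has density $f_\theta$ and $b$ is drawn from a prior satisfying $H_{\rm reg}$. Let $P_0$ be the law with the same prior and uniform noise. We shall prove that

$$\operatorname{KL}(P_\theta,P_0)\le Cc_2^2\,t+C/n.\tag{15}$$

For small $c_2$, Fano's lemma [12] then gives $\mathcal R_n\ge ca^2$, as required.

If $s=d/(2\alpha)$, take $b=0$. Then $\operatorname{KL}(P_\theta,P_0)\le Cna^2\le Cc_2^2t$. From now on let $s<d/(2\alpha)$, use the prior of Section 4, and write $v=v_\theta$.

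For $r\le1/4$, the function $v(\cdot-b(x))$ is supported in $[-1+r,1-r]$ and has integral zero. So the joint law of $b$ and the edge observations is the same under $f_\theta$ as under uniform noise. Given $b$ and $\mathcal E$, the other $n'\le n$ observations are i.i.d. Their density is $1+v(y-b(x))$ with respect to the uniform law on $[0,1]^d\times[-1+r,1-r]$.

Let $b$ and $\tilde b$ be independent draws from the law of $b$ given $\mathcal E$. Put

$$A(u)=\int v(y)v(y+u)\,dy,\qquad Z_Q=\frac{n'}{2-2r}\int_QA\big(b(x)-\tilde b(x)\big)\,dx,\qquad Z=\sum_QZ_Q,$$

where $Q$ ranges over the coarse cubes. Given $\mathcal E$, the second moment under $P_0$ of the likelihood ratio is

$$\mathbb E\Big[\Big(1+\frac1{2-2r}\int_{[0,1]^d}A\big(b(x)-\tilde b(x)\big)\,dx\Big)^{n'}\,\Big|\,\mathcal E\Big]\le\mathbb E[e^Z\mid\mathcal E].$$

The chain rule and Jensen's inequality give

$$\operatorname{KL}(P_\theta,P_0)\le\mathbb E\ln\mathbb E[e^Z\mid\mathcal E].\tag{16}$$

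Write $A(u)=\int e^{i\omega u}\,\mathfrak m(d\omega)$, where $\mathfrak m(d\omega)=|\hat v(\omega)|^2d\omega/(2\pi)$ and $\hat v$ is the Fourier transform of $v$. We have $\|v\|\le Ca$, and $v$ is the $N$th derivative of a function of norm at most $Cat^{-N}$. Plancherel's identity and Hölder's inequality give

$$\int|\omega|^{-p}\,\mathfrak m(d\omega)\le Ca^2t^{-p}\qquad(0\le p\le2N).\tag{17}$$

By conditional independence,

$$\mathbb E\big[A(b(x)-\tilde b(x))\mid\mathcal E\big]=\int\big|\mathbb E[e^{i\omega b(x)}\mid\mathcal E]\big|^2\,\mathfrak m(d\omega)\ge0 .$$

Likewise, the conditional mean of the product of the values at $x$ and $x'$ is

$$\iint\big|\mathbb E[e^{i\omega b(x)+i\omega'b(x')}\mid\mathcal E]\big|^2\,\mathfrak m(d\omega)\,\mathfrak m(d\omega').$$

Thus (9), (10) and (17) yield

$$\sum_Q\mathbb EZ_Q\le Cna^2(rt)^{-2-\kappa},\qquad\sum_Q\mathbb EZ_Q^2\le Cn^2H^da^4(rt)^{-\kappa}.\tag{18}$$

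Let $M\le C(\ln n)^d$ be the number of classes in Theorem 4.3. Since $a\le1/t\le Cr$, we have $|Z_Q|\le CnH^da^2\le Cr$. Hence $M|Z_Q|\le1$ for large $n$.

On the event of Theorem 4.3, apply Hölder's inequality across the classes and independence within each class. With $e^u\le1+u+u^2$ for $|u|\le1$, this gives

$$\ln\mathbb E[e^Z\mid\mathcal E]\le\frac1M\sum_Q\ln\mathbb E[e^{MZ_Q}\mid\mathcal E]\le\sum_Q\mathbb E[Z_Q+MZ_Q^2\mid\mathcal E].$$

The right side is nonnegative everywhere. Off that event, which has probability at least $1-n^{-2}$, we use $Z\le Cn$. Combining (16), (18) and (4), we obtain

$$\operatorname{KL}(P_\theta,P_0)\le Cna^2(rt)^{-2-\kappa}\big(1+Mr\,a^2t^2\big)+C/n .$$

Here $at\le1$, $Mr\to0$ and $na^2(rt)^{-2-\kappa}\le Cc_2^2t$. This proves (15). □

We finally return to the estimator $f^*$ of [9], which is built from two independent samples of size $n$. The first gives a penalized least squares estimator of $b$. From the residuals of the second, one computes the projection estimator $\hat f_m$ on each $m\in\Sigma_n$. Then $f^*$ is the $\hat f_m$ minimizing $-\|\hat f_m\|^2+BD_m/n$, for a constant $B>0$.

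**Proposition 5.2.** *Let $d=1$ and $b=0$, and let the design and the noise be uniform. Let $\mathcal M_n$ contain only the space of constants, and let $\Sigma_n$ consist of the regular dyadic histograms on $[-1,1]$ with at most $n$ bins. Then the right side of (3) is $O(1/n)$, but for every $B>0$,*

$$\liminf_{n\to\infty}\sqrt n\;\mathbb E\|f^*-f\|^2>0 .$$

**Proof.** Both $b$ and $f$ belong to one-dimensional models, which gives the first claim.

The estimator of $b$ is the mean $u$ of the errors in the first sample. (The truncation used in [9] is inactive, since $|u|\le1$.) By the central limit theorem, the event $16\sqrt{B/n}\le u\le32\sqrt{B/n}$ has probability bounded away from zero. We work on this event and index the histograms by their number of bins.

Choose a dyadic $D$ with $u/2<2/D\le u$. For large $n$ we have $D\le n$. The residuals $\epsilon_i-u$ almost surely miss the last of the $D$ bins. With conditional probability tending to one, the constant $\hat f_1$ is at least $1/4$, and then $\|\hat f_D-\hat f_1\|^2\ge u/32$.

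Every histogram estimator has $\hat f_1$ as its orthogonal projection on the constants, and $f$ is constant on $[-1,1]$. Pythagoras' theorem and the selection rule therefore give

$$\|f^*-f\|^2\ge\|f^*\|^2-\|\hat f_1\|^2\ge\|\hat f_D-\hat f_1\|^2-\frac{BD}n\ge\frac u{32}-\frac{4B}{nu}\ge\frac u{64}.$$

Since $u\ge16\sqrt{B/n}$, the result follows. □
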